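# The Price of Preventing Model Extraction in Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predict-then-optimize service answers each context by solving a linear program whose costs come from a private model. We determine how much regret the service must accept to protect this model from attackers who know the defense. Suppose that the model has $D$ parameters, an account submits $N$ contexts, and honest accounts have average regret at most $r$. For 0/1 polytopes, the largest extraction error that a defense can guarantee is

$$
\max\{\sqrt r,\,1/N\}\cdot 2^{-\sqrt{2\ell/D}},\qquad \ell=\max\Big\{0,\ \log_2\frac1{N^2r}\Big\},
$$

up to a factor polynomial in $2+\ell$. For other polytopes, we determine the constant in the exponent within an explicit factor. In particular, every adaptive attacker can be held to error $N^{-1-o(1)}$, essentially that of an ordinary user, at a regret smaller than every power of $1/N$. The optimal defense keeps one counter per account and charges each query for the small dual multipliers of its linear program. Memoryless defenses, including prediction and decision perturbation, can guarantee only $O(\sqrt r)$. The matching attack hides a bisection search among random queries. The results cover linear predictors, regular nonlinear predictors, and colluding accounts.

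## 1 Introduction

Routing, matching and recommendation services often follow the *predict-then-optimize* (PTO) paradigm (Elmachtoub and Grigas, 2022). A learned model turns a context into a cost vector, and the service returns a decision that minimizes this cost over a polytope. Users see the decision, while the model stays private.

Elmachtoub, Lin and Liu (2026) showed that decisions alone can reveal a linear predictor. They posed a Stackelberg game in which the decision-maker commits to a response mechanism and trades its users' regret against an attacker's prediction error. Their defense perturbs decisions near decision boundaries. Its security guarantee applies to attackers who treat the perturbed responses as optimal. They left open both attackers who model the defense and nonlinear predictors.

In this paper, we determine the value of this game over all defenses and all attackers. The answer changes sharply at error $1/N$, the accuracy that an honest user obtains from $N$ random contexts. For $s<1$, keeping the attacker's error above $N^{-s}$ costs regret of order $N^{-2s}$. For $s>1$ and a 0/1 polytope, it costs only

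$$
2^{-(1+o(1))\frac D2(s-1)^2\log_2^2N}.
$$

Memoryless defenses pay $N^{-2s}$ in both ranges.

The squared logarithm has a simple explanation. To improve the error from $1/N$ to $2^{-J}/N$, an attacker needs about $D$ queries at distance $2^{-j}/N$ from a decision boundary, for each $j\le J$. An honest account produces one such query with probability about $2^{-j}$. It therefore produces the whole pattern with probability about $2^{-DJ^2/2}$. The decision-maker can afford to disrupt the pattern when this probability falls below $2^{-\ell}$. We prove that neither side can do substantially better.

**Contributions.** Our main result is Theorem 2.4. It has three ingredients.

- We give an attack that works against every defense with a given regret, including randomized, stateful and computationally unbounded defenses. Against memoryless defenses, a simpler version reaches error $O(\sqrt r)$ with $O(\log(1/r))$ queries.
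- We give a deterministic defense that solves at most two linear programs per query. Except with a very small probability, an honest account receives the exact optimal decision on every query.
- We prove an explicit security bound for this defense against all attackers, however many queries they make. It matches the attack, including the constant in the exponent, for every 0/1 polytope. This covers multiclass classification, top-$k$ selection, paths and matchings.

**Related work.** Extraction by boundary search goes back to Lowd and Meek (2005) and Tramèr et al. (2016). Chandrasekaran et al. (2020) relate it to active learning. Memoryless defenses include boundary randomization (Zheng et al., 2019) and serving a surrogate model (Mori et al., 2021). Xian et al. (2022) and Wang et al. (2025) develop statistical frameworks for the trade-off between utility and model privacy.

Monitoring near-boundary queries was proposed for watermark detectors (Barni et al., 2014). Quiring et al. (2017) transferred this idea to model extraction and tested it against attackers who add cover queries. Other practical defenses monitor the query distribution (Juuti et al., 2019) or charge for estimated leakage (Dziedzic et al., 2022). Schwarzer et al. (2026) show empirically that multiple accounts can defeat such monitoring. We identify a charge that is provably optimal and quantify the benefit of additional accounts.

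The closest general theory concerns covert learning (Canetti and Karchmer, 2021; Karchmer, 2023) and the distillation game of Ghazi, Manurangsi and Steinke (2026). Like us, Ghazi et al. constrain a stateful server's average loss on random queries. For a finite class $\mathcal H$ and total variation loss $\alpha$, they show that an unbounded passive attacker achieves error $2(\alpha+\sqrt{\ln|\mathcal H|/N})$. Their defenses rely on computational hardness. We obtain matching information-theoretic bounds for regular parametric models.

Our defense borrows two ideas from data privacy. It answers easy queries from an approximation and budgets the hard ones (Hardt and Rothblum, 2010). It also controls what a refusal reveals (Kenthapadi et al., 2005). The security proof applies the counting argument of Kulkarni et al. (1993) at many scales at once.

**Notation.** Logarithms have base 2. On parameters, $\|\cdot\|$ is the maximum norm. Positive constants $c,C$ may change between occurrences. They depend only on the polytope, the model family and the context distribution.

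## 2 Model Formulation

Let $S=\{w\in\mathbb R^n:Aw\le b\}$ be a full-dimensional polytope with vertex set $V$, where each row $a_i^\top$ of $A$ defines a facet. A fixed measurable rule selects a vertex $w^\star(c)$ that minimizes $c^\top w$ over $S$.

The predictor is $p_\theta:\mathbb R^d\to\mathbb R^n$, where $\theta\in\Theta=[0,1]^D$. We assume that $(\theta,x)\mapsto p_\theta(x)$ is $C^2$ on $\mathbb R^D\times\mathbb R^d$, and write

$$
w_\theta(x)=w^\star(p_\theta(x)),\qquad \operatorname{reg}_\theta(w,x)=p_\theta(x)^\top(w-w_\theta(x)).
$$

Honest contexts follow a distribution $Q$ on the closed unit ball $\mathcal X\subset\mathbb R^d$, with a density bounded above and away from zero. The polytope, the model family and $Q$ are public.

We call $x\in\operatorname{int}\mathcal X$ a *wall context* for $\theta$ if $p_\theta(x)$ has exactly two optimal vertices $v,v'$. Its *gap function* is $f(\theta',x')=p_{\theta'}(x')^\top(v'-v)$. We assume the following regularity conditions throughout.

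**Assumption 2.1.**

1. For $x\sim Q$, the cost $p_\theta(x)$ has a density that is bounded uniformly over $\theta\in\Theta$.
2. If $\theta\ne\theta'$, then $Q\{w_\theta\ne w_{\theta'}\}>0$.
3. Every $\theta\in\Theta$ has wall contexts $x_1,\dots,x_D$ whose gap functions satisfy $\nabla_xf_i(\theta,x_i)\ne0$ and have linearly independent gradients $\nabla_\theta f_i(\theta,x_i)$.

The last two conditions say that decisions identify the parameter globally and to first order. Proposition 3.1 verifies the assumption for linear predictors, with $D=nd-1$.

**Attackers.** An attacker opens $k\ge1$ accounts and submits at most $N\ge2$ contexts through each. The contexts may be arbitrary points of $\mathbb R^d$, chosen adaptively across accounts. The attacker knows the defense mechanism, has unlimited computation, and outputs an estimate $\hat\theta$.

**Defense.** A defense is a randomized rule that returns a vertex, given $\theta$ and the entire history. Allowing other feasible responses would not help, since the attacker could replace each response by a random vertex with the same mean.

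An account is *honest* if it submits $N$ fresh independent contexts from $Q$. A defense has *regret at most $r$* if, for every $\theta$ and every behavior of the other accounts, the responses $w_t$ to an honest account satisfy

$$
\mathbb E\sum_{t=1}^N\operatorname{reg}_\theta(w_t,x_t)\le Nr. \tag{1}
$$

A defense is *memoryless* if each response depends only on $\theta$, the current context, a secret seed and fresh randomness. Both defenses of Elmachtoub et al. (2026) are memoryless, since the cache in their decision perturbation scheme can be sampled in advance.

**Definition 2.2 (Security).** For $\theta$ uniform on $\Theta$, let

$$
\operatorname{Sec}_k(N,r)=\sup_{\text{defenses with regret}\le r}\ \inf_{\text{attackers}}\ \mathbb E\|\hat\theta-\theta\|.
$$

We write $\operatorname{Sec}^{\rm mem}_k(N,r)$ when the supremum is restricted to memoryless defenses.

The next proposition relates parameter error to the angular prediction loss of Elmachtoub et al. (2026) and to the quality of a copied service.

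**Proposition 2.3.** *For all $\theta,\theta'\in\Theta$, the following hold, with expectations over $x\sim Q$.*

*(a) If $n\ge2$, then $c\|\theta-\theta'\|\le\mathbb E\,\angle(p_\theta(x),p_{\theta'}(x))\le C\|\theta-\theta'\|$.*

*(b) We have $\mathbb E\operatorname{reg}_\theta(w_{\theta'}(x),x)\le C\|\theta-\theta'\|^2$. Conversely, every decision rule $\hat w:\mathcal X\to S$ satisfies*

$$
\mathbb E\big[\operatorname{reg}_\theta(\hat w(x),x)+\operatorname{reg}_{\theta'}(\hat w(x),x)\big]\ge c\|\theta-\theta'\|^2 .
$$

An attacker who outputs an arbitrary predictor or decision rule can replace it by the parameter that fits it best. Hence, for $n\ge2$, measuring security by angular loss changes it by at most a constant factor. Likewise, a defense with security $\delta$ forces every copied decision rule to have expected regret at least $c\delta^2$.

To state the main theorem, define

$$
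\ell=\max\Big\{0,\log\frac1{N^2r}\Big\},\qquad
\beta=\max_{F}\frac{\log|V\cap F|}{\dim F},
$$

where $F$ ranges over the faces of $S$ of positive dimension, including $S$. Every 0/1 polytope has $\beta=1$, and every fractional knapsack polytope has $\beta\le2$ (Appendix A).

**Theorem 2.4.** *There are $c,C>0$ such that, for all $k\ge1$, $N\ge2$ and $2^{-cN/k}\le r\le1$,*

$$
(2+\ell)^{-Ck}\,2^{-\sqrt{2\beta k\ell/D}}
\ \le\ \frac{\operatorname{Sec}_k(N,r)}{\max\{\sqrt r,1/N\}}\ \le\
(2+\ell)^{Ck}\,2^{-\sqrt{2k\ell/D}}.
$$

*In the same range, $c\sqrt r\le\operatorname{Sec}^{\rm mem}_k(N,r)\le C\sqrt r$.*

For example, fix $k$ and take $r=2^{-(\log N)^{3/2}}$. On every polytope, the optimal defense forces error $N^{-1-o(1)}$, so every copy has regret at least $N^{-2-o(1)}$. This exceeds the regret of the service by a super-polynomial factor. Under a memoryless defense, the attacker instead obtains a copy with regret $O(r)$ with probability at least $1/2$.

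**Corollary 2.5.** *Suppose $\beta=1$, and fix $k$ and $s>0$. Let $r^\star=\inf\{r:\operatorname{Sec}_k(N,r)\ge N^{-s}\}$. As $N\to\infty$, we have $r^\star=\Theta(N^{-2s})$ if $s<1$, and*

$$
\log\frac1{r^\star}=(1+o(1))\,\frac{D}{2k}(s-1)^2\log^2N\qquad\text{if }s>1.
$$

*For memoryless defenses, the corresponding infimum is $\Theta(N^{-2s})$ for every $s>0$.*

All proofs are in Appendix B.

## 3 Model Extraction

We first construct the attack. It uses nothing about the defense except its regret guarantee.

### 3.1 Vulnerability identification

Positive scaling of a linear predictor changes no decision. We fix the scale by restricting the prediction matrix to an affine hyperplane.

**Proposition 3.1.** *Let $M_0,\dots,M_D$ be a basis of $\mathbb R^{n\times d}$. Suppose that $P_\theta=M_0+\sum_j\theta_jM_j$ has rank $n$ for every $\theta\in\Theta$. If $S$ is not affinely equivalent to a Cartesian product of two polytopes of positive dimension, then $p_\theta(x)=P_\theta x$ satisfies Assumption 2.1.*

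Assumption 3.4 of Elmachtoub et al. (2026) rules out products, and our proof adapts their eigenvector argument. On a product, the two blocks of the cost can be rescaled separately without changing any decision.

The following lemma turns wall contexts into local coordinates for the parameter.

**Lemma 3.2.** *There are constants $\eta_0\in(0,1]$ and $K\ge1$ with the following property. Every $\varphi\in\Theta$ has wall contexts $x_1,\dots,x_D$, with vertices $v_i,v_i'$ and gap functions $f_i$, such that*

$$
g_i=\nabla_\theta f_i(\varphi,x_i),\qquad |y|_\varphi=\max_i|g_i^\top y|
$$

*satisfy the statements below for all $i$, all $0<\eta\le\eta_0$, and all $\theta,\theta'\in\mathbb R^D$ within distance $\eta$ of $\varphi$.*

*(a) $\|y\|/K\le|y|_\varphi\le K\|y\|$ for all $y$.*

*(b) If $\|x-x_i\|_2\le\eta$, then $\operatorname{reg}_\theta(v,x)>\eta_0$ for every vertex $v\notin\{v_i,v_i'\}$.*

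*(c) If $\|x-x_i\|_2\le\eta$, then $|f_i(\theta,x)-f_i(\theta',x)-g_i^\top(\theta-\theta')|\le K\eta|\theta-\theta'|_\varphi$.*

*(d) If $\|\theta-\varphi\|\le\eta/K$ and $\mathcal I\subset[-\eta/K,\eta/K]$ is an interval, then*

$$
Q\{x:\|x-x_i\|_2\le\eta,\ f_i(\theta,x)\in\mathcal I\}\ge\eta^{d-1}|\mathcal I|/K .
$$

### 3.2 Attack framework

**Inverse optimization.** The attacker begins with $\lfloor N/2\rfloor$ independent contexts from $Q$. It minimizes the standard suboptimality loss (Mohajerin Esfahani et al., 2018) on the responses:

$$
\varphi\in\operatorname*{argmin}_{\theta'\in\Theta}\ \sum_{t\le N/2}\operatorname{reg}_{\theta'}(w_t,x_t). \tag{2}
$$

For linear predictors, this is a convex program.

**Proposition 3.3.** *For every $\theta$, every defense with regret at most $r$, and every $t>0$,*

$$
\mathbb P(\|\varphi-\theta\|>t)\le C\big(e^{-cNt}+r/t^2\big).
$$

*Consequently, $\mathbb E\|\varphi-\theta\|\le C\max\{\sqrt r,1/N\}$.*

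**Bisection.** The attacker then refines $\varphi$ by Algorithm 1. Each probe is drawn from a set of positive probability, because a defense can corrupt a null set of contexts at no cost.

> **Algorithm 1: Bisection attack**
>
> **Input:** $\eta$, $h_0$ and $J$. Set $\rho=\frac12+(K+2)\eta$ and $h_j=\rho^jh_0$.
>
> 1. Compute $\varphi$ from (2) using the first account. Take the wall contexts of Lemma 3.2 at $\varphi$, and set $\psi_0=\varphi$.
> 2. For $j=0,\dots,J-1$:
>    - For $i=1,\dots,D$, submit a probe from $E_{ij}=\{x:\|x-x_i\|_2\le\eta,\ |f_i(\psi_j,x)|\le\eta h_j\}$. Set $s_i=1$ if the response is $v_i$, and $s_i=-1$ otherwise.
>    - Define $\psi_{j+1}$ by $g_i^\top(\psi_{j+1}-\psi_j)=s_ih_j/2$ for all $i$.
> 3. Return the coordinatewise projection $\hat\theta$ of $\psi_J$ onto $\Theta$.

We call the response to a probe in round $j$ *bad* if its regret exceeds $\eta h_j$.

**Lemma 3.4.** *Suppose $\eta\le\eta_0$, $\rho\le3/4$ and $h_0\le\eta/(2K^2)$. Whatever the responses,*

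$$
Q(E_{ij})\ge2\eta^dh_j/K,\qquad |\psi_J-\psi_j|_\varphi\le2h_j.
$$

*If $|\theta-\varphi|_\varphi\le h_0$ and no response before round $j$ is bad, then $|\theta-\psi_j|_\varphi\le h_j$.*

**Sampling.** Against a memoryless defense, the attacker draws each probe from $Q$ conditioned on $E_{ij}$. Against a general defense, it draws a block of $N'=\lfloor N/(2DJ)\rfloor$ independent contexts from $Q$, conditioned on the event that the block meets $E_{ij}$. It submits the entire block and uses the first context in $E_{ij}$ as the probe. The blocks are divided among the $k$ accounts.

**Theorem 3.5.** *(a) There are $c,C>0$ such that, for $2^{-cN/k}\le r\le1$, a single $k$-account attack satisfies*

$$
\mathbb E\|\hat\theta-\theta\|\le(2+\ell)^{Ck}\max\{\sqrt r,1/N\}\,2^{-\sqrt{2k\ell/D}}
$$

*for every $\theta$ and every defense with regret at most $r$.*

*(b) A single one-account attack satisfies $\mathbb E\|\hat\theta-\theta\|\le C(\sqrt r+e^{-cN})$ for every $\theta$, every $r\le1$, and every memoryless defense with regret at most $r$.*

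The proof of (a) bounds the likelihood ratio between each attacking account and an honest one. A defense that often gave the attacker a bad response would then violate (1).

## 4 Preventing Model Extraction

The defense needs to know how much a response can reveal at each scale. The dual solution of the linear program supplies this information.

Scale the constraints so that every nonzero slack $b_i-a_i^\top v$ at a vertex is at least $1$. This is automatic when $A$, $b$ and the vertices are integral. Fix a measurable function $G>0$, constant on $\mathcal X$, such that

$$
|(p_\theta(x)-p_{\theta'}(x))^\top(v-v')|\le G(x)\|\theta-\theta'\|
$$

for all $\theta,\theta'\in\Theta$ and $v,v'\in V$.

An optimal basis for $p_\theta(x)$ is a set $I$ of $n$ linearly independent constraints, tight at $w_\theta(x)$, such that

$$
p_\theta(x)=-\sum_{i\in I}\lambda_ia_i,\qquad\lambda_i\ge0 .
$$

Select one by any fixed measurable rule, and define

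$$
\mu_i=\lambda_i/G(x),\qquad m(\theta,x,t)=|\{i\in I:\mu_i\le t\}|.
$$

**Lemma 4.1.** *For $\theta\in\Theta$, the set $\{w_{\theta'}(x):\theta'\in\Theta,\ \|\theta'-\theta\|\le t\}$ has at most $2^{\beta m(\theta,x,t)}$ elements. Each of them has regret at most $G(x)t$ under $\theta$.*

Thus a response gives at most $\beta m(\theta,x,t)$ bits to someone who already knows $\theta$ within distance $t$. Algorithm 2 adds up these counts over all dyadic scales.

> **Algorithm 2: Dual metering scheme**
>
> **Input:** $\theta$, a resolution $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, and an integer budget $B\ge0$.
>
> **Initialize:** Let $\bar\theta$ be the center of the dyadic cube of side $\varepsilon$ that contains $\theta$. Give each account a counter $Z=0$.
>
> **On query $x$:**
>
> 1. If $m(\bar\theta,x,\varepsilon)=0$, return $w_{\bar\theta}(x)$.
> 2. Otherwise, call the query *flagged* and update the account's counter:
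> $$Z\leftarrow Z+1+\sum_{j\ge0}m(\theta,x,\varepsilon2^{-j}).$$
> 3. Return $w_\theta(x)$ if $Z\le B$, and $w_{\bar\theta}(x)$ otherwise.

The sum in step 2 equals $\sum_{i:\mu_i\le\varepsilon}(1+\lfloor\log(\varepsilon/\mu_i)\rfloor)$, and is infinite if a multiplier vanishes. The test in step 1 deliberately uses the rounded model. The point at which an account loses exact service can then be described by one integer in $\{0,\dots,B\}$, however long the session is.

We first bound the effect on honest users.

**Proposition 4.2.** *Suppose $\varepsilon\sqrt{B+1}\le1$, and let $q=2^{-B+C(1+N\varepsilon)\sqrt{B+1}}$ for a sufficiently large $C$. For every $\theta$, an honest account receives $w_\theta(x)$ on all $N$ queries with probability at least $1-q$. The regret of Algorithm 2 is at most*

$$
C\min\{\varepsilon^2,\ (\varepsilon^2+\varepsilon/N)\,q\}.
$$

The security guarantee has no hidden constants and does not use Assumption 2.1.

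**Theorem 4.3.** *Let $\theta$ be uniform on $\Theta$, and let $J=\lceil\sqrt{2\beta kB/D}\,\rceil$. Against Algorithm 2, every attacker with $k$ accounts and any finite number of queries satisfies, for all $\delta>0$,*

$$
\mathbb P(\|\hat\theta-\theta\|\le\delta)\le(J+1)(B+1)^k\Big(\frac{2^{J+1}\delta}{\varepsilon}\Big)^D .
$$

Raising $B$ makes honest failures exponentially rarer, but buys the attacker only about $\sqrt{2\beta kB/D}$ further bits per parameter. The square root appears because a query that is informative at a fine scale is also charged at every coarser scale.

## 5 Conclusion

We determined the trade-off between regret and model extraction in contextual linear optimization. Above the passive error $1/N$, rounding the model is optimal up to constants. Below it, one counter per account makes the required regret super-polynomially smaller than that of any memoryless defense, and a hidden bisection attack shows that this gain is the best possible.

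Three questions remain. When $\beta>1$, our exponents differ by a factor $\sqrt\beta$. Apart from Theorem 4.3, our constants depend on the instance, and we have not controlled their growth with dimension. Finally, the bounds separate when the number of accounts approaches $\ell/\log^2\ell$.

# Supplementary Material

## A Additional Technical Material

**The constant $\beta$.** Edges show that $\beta\ge1$. An $m$-dimensional affine subspace projects injectively onto some $m$ coordinates, so it contains at most $2^m$ points of $\{0,1\}^n$. Hence every 0/1 polytope has $\beta=1$. A lower-dimensional 0/1 polytope, such as the classification simplex, is first written in coordinates of its affine hull. This does not change $\beta$.

Next consider $\{w\in[0,1]^n:a^\top w\le b\}$ with $a>0$. An $m$-dimensional face is either an $m$-cube intersected with a halfspace or a hyperplane section of an $(m+1)$-cube. Counting the vertices and edges of these cubes gives at most $2^m+m2^{m-1}$ and $(m+1)2^m$ vertices, respectively. Both numbers are at most $4^m$, so $\beta\le2$.

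**A nonlinear example.** Take $S=[0,1]$ and $p_\theta(x)=x_d-u_\theta(x')$, where $x=(x',x_d)$ and $u$ is $C^2$ with $|u|<1/2$. Suppose that, as functions on $\{\|x'\|_2<1/2\}$, the $u_\theta$ are distinct and the $D$ derivatives $\partial_{\theta_j}u_\theta$ are linearly independent for each $\theta$. Then Assumption 2.1 holds. Indeed, for fixed $x'$ the cost is a translate of $x_d$, distinct graphs enclose positive volume, and linear independence provides $D$ suitable points on each graph.

## B Proof

**Proof of Proposition 3.1.** The smallest singular value of $P_\theta$ is bounded below on $\Theta$, and $Q$ has bounded density and bounded support. This gives condition 1.

Fix $P=P_\theta$. We claim that a matrix $H$ is a multiple of $P$ if

$$
(v'-v)^\top Hx=0\quad\text{for every wall context }x\text{ with optimal vertices }v,v'. \tag{3}
$$

Let $[v,v']$ be an edge of $S$, and put $u=v'-v$. The costs whose optimal vertices are exactly $v,v'$ form a nonempty relatively open cone in $u^\perp$. Since $P$ is onto, the corresponding wall contexts form a nonempty relatively open subset of the hyperplane $(P^\top u)^\perp$. Thus (3) makes $H^\top u$ a multiple of $P^\top u$.

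Edge directions span $\mathbb R^n$ and $P^\top$ is injective. Hence $H^\top=P^\top T$ for a matrix $T$ that has every edge direction as an eigenvector. The direction space $a_i^\perp$ of a facet is spanned by edge directions, so it is $T$-invariant. Therefore every $a_i$ is an eigenvector of $T^\top$.

Suppose that two different eigenvalues occur among the $a_i$. The normals with one chosen eigenvalue and the remaining normals then span complementary nonzero subspaces. In adapted coordinates, the constraints separate and $S$ is a product, a contradiction. So $T$ is scalar, which proves the claim.

For condition 2, suppose $w_\theta=w_{\theta'}$ almost everywhere. Near a wall context $x$ for $\theta$, the rule $w_\theta$ selects $v$ on one side of a hyperplane and $v'$ on the other. Thus $x$ is a limit of contexts where $w_{\theta'}=v$, and also of contexts where $w_{\theta'}=v'$. Both vertices are therefore optimal for $P_{\theta'}x$, and $P_{\theta'}$ satisfies (3). It is a multiple of $P_\theta$, and comparing coefficients in the basis $(M_j)$ gives $\theta'=\theta$.

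For condition 3, we have $\nabla_xf=P^\top u\ne0$ at every wall context. If the parameter gradients at wall contexts did not span $\mathbb R^D$, some nonzero $H\in\operatorname{span}\{M_1,\dots,M_D\}$ would satisfy (3). No such $H$ is a multiple of $P$. ∎

**Proof of Lemma 3.2.** Fix $\varphi_0\in\Theta$ and wall contexts from Assumption 2.1. Since $\nabla_xf_i\ne0$, the implicit function theorem gives continuous maps $x_i(\varphi)$ with $f_i(\varphi,x_i(\varphi))=0$ near $\varphi_0$. On a small compact neighborhood, these remain wall contexts with the same vertices and with independent parameter gradients.

Finitely many such neighborhoods cover $\Theta$. We may therefore choose the wall contexts, measurably in $\varphi$, so that the following quantities have uniform positive lower bounds:

- the distance from $x_i$ to $\partial\mathcal X$;
- the regret of every third vertex at $(\varphi,x_i)$;
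- the smallest singular value of $(g_1,\dots,g_D)$;
- the norm of $\nabla_xf_i(\varphi,x_i)$.

This proves (a). Statement (b) follows for small $\eta_0$, because regret is Lipschitz in $(\theta,x)$ on compact sets. In (c), the parameter gradient differs from $g_i$ by $O(\eta)$ along the segment from $\theta$ to $\theta'$. The mean value theorem and (a) give the bound after enlarging $K$.

For (d), let $e$ be the unit vector along $\nabla_xf_i(\varphi,x_i)$. After shrinking $\eta_0$, the ball of radius $\eta_0$ about $x_i$ lies in $\mathcal X$. Moreover, there are constants $0<\sigma\le\Lambda$ such that, on the $\eta_0$-neighborhood of $(\varphi,x_i)$, we have $\partial_ef_i\ge\sigma$ and $f_i$ is $\Lambda$-Lipschitz in each argument. If $y\perp e$ and $\|y\|_2\le\sigma\eta/(4\Lambda)$, then

$$
|f_i(\theta,x_i+y)|\le\sigma\eta/4+\Lambda\eta/K.
$$

Take $K\ge4(\Lambda+1)/\sigma$. On $|t|\le\eta/2$, the increasing function $t\mapsto f_i(\theta,x_i+y+te)$ then covers $[-\eta/K,\eta/K]$. The preimage of $\mathcal I$ has length at least $|\mathcal I|/\Lambda$. Integrating over $y$ and using the lower bound on the density of $Q$ gives (d), after enlarging $K$ again. ∎

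For the next proofs, define

$$
\Gamma_{\theta,\theta'}(x)=\min_{w\in S}\big[\operatorname{reg}_\theta(w,x)+\operatorname{reg}_{\theta'}(w,x)\big].
$$

The minimum is attained at a vertex. On $\mathcal X$, this function is nonnegative, uniformly bounded, and uniformly Lipschitz in $(\theta,\theta')$. Set $\eta_*=\min\{\eta_0,1/(2K)\}$.

**Lemma B.1.** *Fix $\theta\in\Theta$.*

*(a) If $\theta'\in\Theta$ and $\|\theta'-\theta\|\ge\eta_*$, then $\mathbb E_Q\Gamma_{\theta,\theta'}\ge c$.*

*(b) For $0<h\le\eta_*/(2K)$, there are $2D$ sets, each of $Q$-measure at least $ch$, with the following property. Whenever $\theta'\in\Theta$ and $6Kh<\|\theta'-\theta\|\le\eta_*$, we have $\Gamma_{\theta,\theta'}\ge h$ throughout one of these sets.*

*Proof.* By Assumption 2.1, ties have probability zero and distinct parameters give different decisions with positive probability. So $\mathbb E_Q\Gamma_{\theta,\theta'}>0$ for $\theta\ne\theta'$. Continuity and compactness give (a).

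For (b), apply Lemma 3.2 at $\varphi=\theta$, and take

$$
E_i^\pm=\{x:\|x-x_i\|_2\le\eta_*,\ \pm f_i(\theta,x)\in[h,2h]\}.
$$

Their measures are at least $ch$ by Lemma 3.2(d). Choose $i$ with $|g_i^\top(\theta'-\theta)|=|\theta'-\theta|_\theta>6h$. Suppose that $g_i^\top(\theta'-\theta)$ is negative. The other case is symmetric and uses $E_i^-$. On $E_i^+$, Lemma 3.2(c) gives

$$
f_i(\theta',x)\le2h-\tfrac12|\theta'-\theta|_\theta<-h.
$$

Thus $v_i$ has regret greater than $h$ under $\theta'$, and $v_i'$ has regret at least $h$ under $\theta$. Every other vertex has regret greater than $\eta_0\ge h$ under $\theta$. ∎

**Proof of Proposition 3.3.** Let $R$ be the total regret under $\theta$ on the initial queries. Regret is nonnegative, so (1) gives $\mathbb ER\le Nr$. The definition of $\varphi$ gives

$$
\sum_{\tau\le N/2}\Gamma_{\theta,\varphi}(x_\tau)\le2R. \tag{4}
$$

We may assume $t\le1$. Put $h=\eta_*t/(6K)$, so that $6Kh\le t$.

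Apply Lemma B.1(a) and Hoeffding's inequality on a net of $\{\theta'\in\Theta:\|\theta'-\theta\|\ge\eta_*\}$ with a small constant mesh. By Lipschitz continuity, outside an event of probability $Ce^{-cN}$, all such $\theta'$ satisfy $\sum_\tau\Gamma_{\theta,\theta'}(x_\tau)\ge cN$.

By the Chernoff bound, outside an event of probability $2De^{-cNh}$, every set in Lemma B.1(b) contains at least $cNh$ of the contexts. Then $\sum_\tau\Gamma_{\theta,\theta'}(x_\tau)\ge cNh^2$ whenever $t<\|\theta'-\theta\|\le\eta_*$.

Outside these two events, $\|\varphi-\theta\|>t$ and (4) imply $R\ge cNt^2$. Markov's inequality proves the tail bound. Integrating the minimum of this bound and $1$ gives the expectation bound. ∎

**Proof of Lemma 3.4.** Step $j$ has length $h_j/2$ in $|\cdot|_\varphi$. Since $\rho\le3/4$, all steps from round $j$ onward have total length at most $2h_j$. In particular, $\|\psi_j-\varphi\|\le2Kh_0\le\eta/K$. Lemma 3.2(d) now gives the bound on $Q(E_{ij})$.

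Suppose $|\theta-\varphi|_\varphi\le h_0$, so that $\|\theta-\varphi\|\le\eta$. Assume inductively that $|\theta-\psi_j|_\varphi\le h_j$, and that no response in round $j$ is bad. By Lemma 3.2(b), the response to the $i$th probe $x$ is $v_i$ or $v_i'$. Its regret is at least $-s_if_i(\theta,x)$, so $s_if_i(\theta,x)\ge-\eta h_j$. Since $|f_i(\psi_j,x)|\le\eta h_j$, Lemma 3.2(c) gives

$$
-(K+2)\eta h_j\le s_ig_i^\top(\theta-\psi_j)\le h_j .
$$

Subtracting $h_j/2$ yields $|g_i^\top(\theta-\psi_{j+1})|\le\rho h_j$ for every $i$. ∎

**Proof of Theorem 3.5(a).** We set

$$
J=\Big\lfloor\sqrt{2k\ell/D}-C_3k\log(2+\ell)\Big\rfloor,
$$

where $C_3\ge1$ is chosen below. Let $J_0=\lceil\max\{1/\eta_0,\,4(K+2)\}\rceil$. If $J<J_0$, then $\sqrt{2k\ell/D}\le Ck\log(2+\ell)$, and returning $\varphi$ suffices by Proposition 3.3.

Assume now that $J\ge J_0$. Then $\ell>0$ and $k\le\sqrt{2k\ell}$. Hence $k\le2\ell$ and $J\le2\ell$.

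*Parameters.* Take $\eta=1/J$ and $h_0=C_1J/N$, where $C_1\ge1$ is a large constant. The assumption $r\ge2^{-cN/k}$ gives $J^2\le2k\ell\le2cN$. If this constant $c$ is small enough, the conditions of Lemma 3.4 hold and $N'\ge N/(4DJ)$. Since $\rho=\frac12(1+2(K+2)/J)$, we also have

$$
h_02^{-j}\le h_j\le Ch_02^{-j}\qquad(0\le j\le J). \tag{5}
$$

*Assignment to accounts.* An unconditioned block meets $E_{ij}$ with probability

$$
1-(1-Q(E_{ij}))^{N'}\ge\tfrac12\min\{1,N'Q(E_{ij})\}\ge2^{-\gamma_j},\qquad\gamma_j=j+C\log J .
$$

Give each block in round $j$ the weight $\gamma_j$. The total weight is at most $DJ^2/2+CJ\log J$. Assign consecutive blocks to one account until their weight reaches a $1/k$ fraction of the total, and then open the next account. This uses at most $k$ accounts. Each account receives weight at most

$$
W=\frac{DJ^2}{2k}+C_2J\log J
$$

for a constant $C_2$, and makes at most $\lfloor N/2\rfloor+DJN'\le N$ queries. Choose $C_3=2C_2+2$. Since $\log J\le2\log(2+\ell)$, we obtain

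$$
W+2J\le\frac D{2k}\big(J+C_3k\log(2+\ell)\big)^2\le\ell. \tag{6}
$$

*Change of measure.* Fix $\theta$ and one account, and stop the attack after this account's last block. Compare this with the experiment in which the earlier accounts follow the attack but the chosen account is honest. In the second experiment, divide its contexts into the same blocks. Compute the sets $E_{ij}$ from the history for as long as every block meets its set.

The defense follows the same rule in both experiments, and each $E_{ij}$ is determined before its block is drawn. The law of the attack transcript therefore has density

$$
\prod_{\text{blocks of the account}}\frac{\mathbf 1\{\text{the block meets }E_{ij}\}}{1-(1-Q(E_{ij}))^{N'}}\le2^W
$$

with respect to the law of the corresponding part of the second transcript.

By (1) and Markov's inequality, the honest account receives some response with regret above $\eta h_J$ with probability at most

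$$
\frac{Nr}{\eta h_J}\le N^2r\,2^J=2^{J-\ell}.
$$

Every bad response has regret above $\eta h_J$. Summing over the accounts and using (6), the attack receives a bad response with probability at most $k2^{W+J-\ell}\le k2^{-J}$.

*Expected error.* Let $\Delta=\|\varphi-\theta\|$ and $t_0=h_0/K$. By Lemma 3.4, the final error is always at most $\Delta+2Kh_0$. If $\Delta\le t_0$ and no response is bad, it is at most $Kh_J$. Together with (5), this gives

$$
\mathbb E\|\hat\theta-\theta\|\le Ck\,h_02^{-J}+C\,\mathbb E[\Delta\mathbf 1\{\Delta>t_0\}].
$$

Proposition 3.3 bounds the last expectation by $C(t_0+1/N)e^{-cNt_0}+Cr/t_0$. For large $C_1$, the exponential is at most $2^{-J}$. By (6), we also have $r/t_0\le K2^{-\ell}/N\le K2^{-J}/N$. The expected error is thus at most $CkJ2^{-J}/N$. Substituting the value of $J$ proves (a). ∎

**Proof of Theorem 3.5(b).** Take $\eta=\min\{\eta_0,1/(4K+8)\}$, $h_0=\eta/(2K^2)$ and $J=\lfloor N/(2D)\rfloor$. Draw each probe from $Q$ conditioned on $E_{ij}$.

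Let $r_\xi$ be the expected regret on a context from $Q$, given the secret seed $\xi$. Then $\mathbb Er_\xi\le r$. Given $\xi$ and the history, a probe in round $j$ receives a bad response with probability at most

$$
\frac{r_\xi}{\eta h_jQ(E_{ij})}\le\frac{Cr_\xi}{h_j^2}.
$$

By Proposition 3.3, we have $|\theta-\varphi|_\varphi\le h_0$ except with probability $C(e^{-cN}+r)$, and the error never exceeds $1$. Suppose this inequality holds. If the first bad response occurs in round $j$, Lemma 3.4 bounds the final error by $3Kh_j$. If no response is bad, the error is at most $Kh_J$. Hence

$$
\mathbb E\|\hat\theta-\theta\|\le C(e^{-cN}+r)+Kh_J+C\sum_{j<J}\min\{h_j,r/h_j\}.
$$

We have $h_J\le Ce^{-cN}$. Splitting the sum at $h_j=\sqrt r$ gives two geometric series, each of size $O(\sqrt r)$. ∎

**Proof of Lemma 4.1.** Let $w=w_\theta(x)$ and $v=w_{\theta'}(x)$, where $\|\theta'-\theta\|\le t$. Since $p_{\theta'}(x)^\top(v-w)\le0$, we have

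$$
\sum_{i\in I}\lambda_i(b_i-a_i^\top v)=p_\theta(x)^\top(v-w)\le G(x)t.
$$

This is the regret bound. All summands are nonnegative. If $\mu_i>t$, the slack $b_i-a_i^\top v$ is therefore less than $1$, and so it is zero.

All the decisions in question thus lie on the face where these $n-m(\theta,x,t)$ independent constraints are tight. This face has dimension at most $m(\theta,x,t)$, so it has at most $2^{\beta m(\theta,x,t)}$ vertices. ∎

**Lemma B.2.** *For $\theta\in\Theta$, $0\le\alpha<1$ and $0<t\le1-\alpha$,*

$$
\mathbb E_Q\Big[\mathbf 1\{m(\theta,x,t)\ge1\}\prod_{i:\mu_i\le t}(t/\mu_i)^\alpha\Big]\le\frac{Ct}{1-\alpha}.
$$

*In particular, $Q\{m(\theta,x,t)\ge1\}\le Ct$ for $0<t\le1$.*

*Proof.* For a fixed basis $I$, the normalized multipliers on $\mathcal X$ are a fixed invertible linear function of $p_\theta(x)$. By Assumption 2.1, they have a uniformly bounded density. Their support is uniformly bounded, so each subvector also has a uniformly bounded density.

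Sum over the finitely many bases $I$ and over the possible nonempty sets $I'=\{i\in I:\mu_i\le t\}$. The multipliers of the selected basis are nonnegative, so the expectation is at most

$$
C\sum_{I}\sum_{\emptyset\ne I'\subset I}\Big(\int_0^t(t/u)^\alpha\,du\Big)^{|I'|}
=C\sum_{I}\sum_{\emptyset\ne I'\subset I}\Big(\frac t{1-\alpha}\Big)^{|I'|}\le\frac{Ct}{1-\alpha}.
$$

Taking $\alpha=0$ gives the last statement. ∎

**Proof of Proposition 4.2.** Lemma 4.1, applied at $\bar\theta$, shows that every unflagged query receives $w_\theta(x)$. Applied at $\theta$, it shows that every response on $\mathcal X$ has regret at most $C\varepsilon$. By Lemma B.2, an honest query is flagged with probability at most $C\varepsilon$. This gives the regret bound $C\varepsilon^2$.

Let $Y$ be the charge of one honest query, with $Y=0$ if the query is unflagged. Put $\alpha=1-1/\sqrt{B+1}$. A flagged query satisfies

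$$
2^{\alpha Y}\le2^{n+1}\prod_{i:\mu_i\le\varepsilon}(\varepsilon/\mu_i)^\alpha,
$$

where the multipliers are those of $\theta$. We use the flagging probability when the product is empty, and Lemma B.2 otherwise. This gives

$$
\mathbb E\,2^{\alpha Y}\le1+C\varepsilon\sqrt{B+1}.
$$

Let $Z_t$ be the counter after $t$ queries. The charges are independent, so

$$
\mathbb P(Z_N>B)\le2^{-\alpha B}\exp\big(CN\varepsilon\sqrt{B+1}\big)\le q.
$$

If $Z_N\le B$, all responses are exact.

An inexact response at time $t$ requires either that the counter first exceeds $B$ at time $t$, or that $Z_{t-1}>B$ and the fresh context is flagged. The expected number of inexact responses is therefore at most $(1+CN\varepsilon)q$. Multiplying by $C\varepsilon/N$ gives the second regret bound. ∎

**Proof of Theorem 4.3.** By conditioning on the attacker's randomness, we may assume that it is deterministic. We ignore the null set of parameters on boundaries of dyadic cubes.

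Call a flagged query *paid* if its account's counter is at most $B$ after the charge. In each account, the paid queries form an initial segment of the flagged queries. Each costs at least $1$, so their numbers form a vector $z(\theta)\in\{0,\dots,B\}^k$. Define

$$
U_j(\theta)=\sum_{\text{paid queries }x}m(\theta,x,\varepsilon2^{-j}).
$$

The counters give $\sum_jU_j(\theta)\le kB$. On the other hand, $\sum_{j=0}^JD(J-j)\ge DJ^2/2\ge\beta kB$. Hence every $\theta$ has a scale $j\in\{0,\dots,J\}$ with

$$
\beta U_j(\theta)\le D(J-j). \tag{7}
$$

Fix a scale $j\le J$, a dyadic cube $\mathcal C$ of side $\varepsilon2^{-j}$, and a vector $z\in\{0,\dots,B\}^k$. The cube determines $\bar\theta$, and therefore determines which contexts are flagged.

Consider the following auxiliary server. It answers the first $z_a$ flagged queries of account $a$ with independent uniform elements of

$$
W_{\mathcal C}(x)=\{w_{\theta'}(x):\theta'\in\mathcal C\}.
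$$

It answers all other queries with $w_{\bar\theta}(x)$. This server depends only on $\mathcal C$ and $z$.

Suppose that $\theta\in\mathcal C$ has $z(\theta)=z$ and satisfies (7). By Lemma 4.1, $|W_{\mathcal C}(x)|\le2^{\beta m(\theta,x,\varepsilon2^{-j})}$ for every $x$. When the attacker interacts with the auxiliary server, it therefore produces the complete true transcript of $\theta$ with probability

$$
\prod_{\text{paid queries }x}\frac1{|W_{\mathcal C}(x)|}\ge2^{-\beta U_j(\theta)}\ge2^{-D(J-j)}.
$$

Distinct complete transcripts are disjoint events. So these parameters generate at most $2^{D(J-j)}$ transcripts. Each transcript determines one estimate, and the parameters within distance $\delta$ of that estimate have volume at most $(2\delta)^D$.

There are $(2^j/\varepsilon)^D$ cubes at scale $j$ and $(B+1)^k$ vectors $z$. Summing over all choices gives

$$
\mathbb P(\|\hat\theta-\theta\|\le\delta)\le\sum_{j=0}^J(B+1)^k\Big(\frac{2^j}\varepsilon\Big)^D2^{D(J-j)}(2\delta)^D,
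$$

which is the stated bound. ∎

**Proof of Proposition 2.3.** Let $t=\|\theta-\theta'\|>0$.

We first prove (b). By Lemmas 4.1 and B.2, the two decisions differ with probability at most $Ct$, and the regret is at most $Ct$. This gives the upper bound. For the lower bound, it suffices to show that $\mathbb E_Q\Gamma_{\theta,\theta'}\ge ct^2$. This follows from Lemma B.1(a) if $t\ge\eta_*$, and otherwise from Lemma B.1(b) with $h=t/(7K)$.

For the upper bound in (a), use $\angle(u,u')\le\pi\|u-u'\|_2/\|u\|_2$. Since $n\ge2$ and the cost has bounded density, $\mathbb E\|p_\theta(x)\|_2^{-1}\le C$.

For the lower bound, apply Lemma 3.2 at $\theta$ and choose $i$ with $|g_i^\top(\theta'-\theta)|\ge t/K$. Let

$$
F(\vartheta,x)=f_i(\vartheta,x)/\|p_\vartheta(x)\|_2.
$$

As $S$ has a third vertex, Lemma 3.2(b) bounds the denominator below on a fixed neighborhood of $(\theta,x_i)$. So $F$ has uniformly bounded second derivatives there. Its parameter gradient at $(\theta,x_i)$ is $g_i/\|p_\theta(x_i)\|_2$. For $t$ below a small constant and $x$ in a ball of small constant radius about $x_i$, it follows that

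$$
ct\le|F(\theta',x)-F(\theta,x)|\le\|v_i'-v_i\|_2\,\angle(p_\theta(x),p_{\theta'}(x)).
$$

Integrating over this ball proves the lower bound for small $t$. The expected angle is continuous in $(\theta,\theta')$ by the upper bound, and positive for $\theta\ne\theta'$ by Assumption 2.1. Compactness handles the remaining pairs. ∎

**Proof of Theorem 2.4.** The upper bounds follow from Theorem 3.5. In part (b) of that theorem, the exponential term is at most $\sqrt r$ once the constant in $r\ge2^{-cN/k}$ is small enough.

For the lower bounds, first take $B=0$ and a dyadic $\varepsilon\in(c\sqrt r/2,\,c\sqrt r\,]$. Algorithm 2 then always returns $w_{\bar\theta}(x)$, so it is memoryless. For small $c$, Proposition 4.2 bounds its regret by $r$. Theorem 4.3 has $J=0$ and shows that the error exceeds $\varepsilon/4$ with probability at least $1/2$. This proves the memoryless lower bound, and the general lower bound when $\ell=0$.

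Suppose $\ell>0$. Take a dyadic $\varepsilon\in(1/(2N),1/N]$ and

$$
B=\big\lceil\ell+C_4\sqrt{\ell+1}\,\big\rceil,\qquad\text{so that}\qquad B+1\le(C_4+2)(\ell+1).
$$

The range of $r$ gives $\ell+2\log N\le cN$. If $c$ is small in terms of $C_4$, then $B+1\le N^2$ and Proposition 4.2 applies. For a large constant $C_4$, the regret is at most

$$
CN^{-2}\,2^{-B+C\sqrt{B+1}}\le N^{-2}2^{-\ell}=r.
$$

By Theorem 4.3, with probability at least $1/2$ the attacker's error exceeds

$$
\delta=\varepsilon\,2^{-J-1}\big(2(J+1)(B+1)^k\big)^{-1/D}.
$$

Since $\sqrt B\le\sqrt\ell+C$, we have $J\le\sqrt{2\beta k\ell/D}+Ck$. Hence

$$
\operatorname{Sec}_k(N,r)\ge\delta/2\ge N^{-1}(2+\ell)^{-Ck}\,2^{-\sqrt{2\beta k\ell/D}}.
$$

This completes the proof. ∎

**Proof of Corollary 2.5.** Security is nondecreasing in $r$. If $s<1$, every constant multiple of $N^{-2s}$ has $\ell=0$ for large $N$, and Theorem 2.4 gives $\operatorname{Sec}_k=\Theta(\sqrt r)$ at these values. The memoryless statement follows in the same way for every $s>0$.

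If $s>1$, fix $\zeta\in(0,1)$ and choose $r$ so that

$$
\ell=(1\pm\zeta)\frac D{2k}(s-1)^2\log^2N.
$$

Theorem 2.4 gives $\operatorname{Sec}_k(N,r)=N^{-1-(s-1)\sqrt{1\pm\zeta}+o(1)}$. For large $N$, these two values lie on opposite sides of $N^{-s}$. Since $\log(1/r)=\ell+2\log N$ and $\zeta$ is arbitrary, the result follows. ∎
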